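# The Price of Matching a Random First Moment: Regret and Martingale Bounds with Optimal Dimension Exponents

Claude

*Autonomous unpublished manuscript*

## Abstract

Adaptive methods measure the difficulty of a gradient sequence through its second moments. A measure at least as small is the expected dual norm $W$ of one first moment whose weights are independent Gaussians. We determine, up to logarithms and in the worst case over symmetric convex domains in $\mathbb R^d$, how closely online linear optimization can match $W$. If $\kappa$ is the largest dual norm of a gradient, the optimal regret is

$$\tilde\Theta\big(d^{1/4}W+d^{1/3}W^{2/3}\kappa^{1/3}\big).$$

The hidden factors depend only on $d$. The classical bound for an arbitrary norm is $\sqrt d\,W$. Our strategy stores second moments, and we do not claim that it is efficient. It yields a martingale inequality for every norm, with the sharp factor $\tilde O(d^{1/4})$ for conditionally symmetric increments. This inequality in turn controls the noise of a momentum method for smooth nonconvex problems that stores only one first moment.

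## 1 Introduction

AdaGrad and its relatives accumulate the second moments $\sum_t g_tg_t^\top$, or parts of them, to adapt to the observed gradients [2, 3]. Huang et al. [1] ask whether first moments can deliver the same benefit. They interpret second moments as a penalty $\sum_t\langle\theta,g_t\rangle^2$ on a step $\theta$. Their method, ACMo, replaces this penalty with one inner product $\langle\theta,\sum_t w_tg_t\rangle$.

With independent standard Gaussian weights $\xi_t$, the mean square of this inner product is exactly the original penalty. This suggests measuring a gradient sequence on a domain $K$ by

$$W(g_{1:T})=\mathbb E_\xi\max_{u\in K}\Big\langle u,\sum_{t=1}^T\xi_tg_t\Big\rangle .$$

This is the empirical Gaussian complexity, which we call the *width*. No regret guarantee expressed through second moments can be smaller (Section 3.1).

For the Euclidean ball and the cube, versions of AdaGrad attain the width up to a constant. Foster, Rakhlin and Sridharan [4] ask for the best factor in general, for the Rademacher version of the width. For an arbitrary norm in dimension $d$, the best factor we know of in the literature is $O(\sqrt d)$, which follows from John's theorem. *How closely can an optimizer match this first-moment benchmark when the geometry is arbitrary?*

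Our contributions, all for origin-symmetric convex bodies $K$, are as follows.

- We give a deterministic strategy with regret $O(\log^4d)\,(d^{1/4}W+d^{1/3}W^{2/3}\kappa^{1/3})$ on every sequence. Its ratio to $W$ is always $\tilde O(d^{1/3})$, and is $\tilde O(d^{1/4})$ once $\kappa\le d^{-1/4}W$.
- We prove a lower bound that matches up to logarithms for every value of $\kappa/W$, on suitably chosen bodies.
- We deduce martingale inequalities with optimal dimension exponents. They give a convergence bound for single-buffer momentum on smooth objectives with unbiased gradients.

The regret strategy uses the matrix $\sum_tg_tg_t^\top$ and unrestricted computation. We leave open whether the same regret is possible with linear memory.

**Notations.** We write $\|\cdot\|_K$ for the norm with unit ball $K$. The dual norm is $\|g\|_*=\max_{u\in K}\langle u,g\rangle$, with unit ball $K^\circ$. For $G\succeq0$, let $W(G)=\mathbb E\|Z\|_*$ with $Z\sim\mathcal N(0,G)$, so that $W(g_{1:T})=W(\sum_tg_tg_t^\top)$. In round $t$ a learner chooses $\theta_t\in K$ and then sees $g_t$. Its regret is

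$$R_T=\sum_{t=1}^T\langle g_t,\theta_t\rangle+\Big\|\sum_{t=1}^Tg_t\Big\|_* .$$

This also bounds the regret for convex losses with subgradients $g_t$. We put $L=\lceil\log d\rceil$ and

$$B(W,\kappa)=d^{1/4}W+d^{1/3}W^{2/3}\kappa^{1/3}.$$

The letters $c,C$ denote positive absolute constants.

## 2 Related Work

**Second Moment Optimizers.** Adaptive regularization originates in [2, 3]. McMahan and Streeter [3] compete with the best preconditioner in hindsight on boxes and ellipsoids. Later work treats structured preconditioners [16] and operator-norm balls [17]. These results use the structure of the domain.

**Decoupling and Regret.** ZigZag [4] matches empirical Rademacher complexity with a factor governed by the UMD constant of the norm. This factor is polylogarithmic for many classical norms, while John's theorem bounds it by $O(\sqrt d)$ in general. For $\ell_\infty^N$, the dyadic decoupling constant has order $\sqrt{\log N}$ [7, 8]. Embedding a general norm into $\ell_\infty^N$ takes $\log N$ of order $d$, which again gives $\sqrt d$. We pass between martingale inequalities and regret by the method of [4, 5, 6]. Our lower bound places a variant of Garling's tree [7] in low dimension using random, nearly orthogonal vectors.

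**Sequential Covers.** Describing a comparator by the mistakes of a learner goes back to [9, 10], and chaining such descriptions to [11]. We also borrow the rank bound for tensor powers used by Alon [12], the union–intersection count from Pajor's proof of the Sauer–Shelah lemma [13], and truncated chaining [14]. The new ingredient is a potential based on the singular values of a Fourier kernel, which lets these tools work together.

**First Moment Optimizers.** ACMo [1] is analyzed in Euclidean geometry. Our momentum application follows the descent argument of Cutkosky and Mehta [15] and changes the noise estimate.

## 3 Our Proposed Strategy

We first explain why the width is the right benchmark (Section 3.1). We then state the strategy and outline its analysis (Section 3.2).

### 3.1 A Random First Moment Lies Below Every Second-Moment Guarantee

Suppose that some learner guarantees $R_T\le\mathcal R(\sum_tg_tg_t^\top)$ for all horizons and sequences. Replace each $g_t$ with $Q$ gradients $\pm g_t/\sqrt Q$ carrying independent fair signs. The second moment is unchanged, and the learner's expected loss is zero. By the central limit theorem, its expected regret tends to $W(g_{1:T})$ as $Q\to\infty$. Hence

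$$\mathcal R(G)\ge W(G)\qquad\text{for every }G\succeq 0 .$$

This is the Gaussian form of [4, Lemma 1]. A strategy that competes with $W$ therefore competes with all such guarantees at once.

### 3.2 Counting Distinguishable Comparators Yields Small Regret

A *binary martingale* is a finite sequence of increments

$$\zeta_t=a_tv_t,\qquad a_t=N_t-p_t .$$

Here $N_t\in\{0,1\}$ equals one with conditional probability $p_t\in(0,1/2]$. Both $p_t$ and $v_t\in\mathbb R^d$ are functions of $N_{<t}$.

For $d^{-1/4}\Lambda\le\bar\kappa\le\Lambda$, set $D=C_0L^4(d\bar\kappa/\Lambda)^{1/3}$, with $C_0$ a large constant. Define

$$\Phi(s,G)=\sup\ \mathbb E\Big[\Big\|s+\sum_t\zeta_t\Big\|_*-D\,W\Big(G+\sum_t\zeta_t\zeta_t^\top\Big)\Big],\tag{1}$$

where the supremum is over binary martingales of any length with $\|v_t\|_*\le2\bar\kappa$.

> **Algorithm 1.** Play $0$ until a nonzero gradient has appeared. From then on, after each round $t$:
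>
> 1. Let $\Lambda$ be the least integer power of two that is at least $2W(g_{1:t})$.
> 2. Let $\bar\kappa$ be the least integer power of two that is at least $d^{-1/4}\Lambda$ and at least $\max_{i\le t}\|g_i\|_*$.
> 3. If $(\Lambda,\bar\kappa)$ is new, reset $s=0$ and choose $G\succ0$ with $W(G)\le\Lambda$. Otherwise add $g_t$ to $s$ and $g_tg_t^\top$ to $G$.
> 4. Play $\theta_{t+1}\in-\partial_s\Phi(s,G)$.

The difficulty is to bound $\Phi$. We do so by describing the best comparator with few bits. The description maintains a set $U$ of candidate comparators and a convex set $Y$ of frequencies. A Schatten quasi-norm of the kernel $e^{\mathrm i\langle x,y\rangle}$ on $U\times Y$ measures how many candidates the frequencies can distinguish.

Taylor expansion bounds the logarithm of this potential by $O((\rho^2d)^{1/3})$ when $Y=\rho K^\circ$ and $1\le\rho\le d$. A prediction error in direction $z$ lowers the potential, provided that we erode $Y$ by the segment $[-z,z]$. Repeated erosion could empty $Y$, so we erode or dilate according to a fair coin. Dilation barely raises the potential once $\langle x,z\rangle$ is nearly constant on $U$. The coin lets $Y$ survive as long as the width is small.

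## 4 Theoretical Results

All proofs are in the appendices.

**Assumption 1.** The set $K\subset\mathbb R^d$, $d\ge2$, is an origin-symmetric convex body known to the learner.

**Theorem 4.1.** *Under Assumption 1, for every $T$ and every sequence $g_1,\dots,g_T$, Algorithm 1 satisfies*

$$R_T\le CL^4\,B\big(W(g_{1:T}),\ \max_t\|g_t\|_*\big).$$

*In particular, $R_T\le CL^4d^{1/3}W(g_{1:T})$.*

**Theorem 4.2.** *Let $d$ be sufficiently large and $0<\kappa\le\Lambda$. There are a symmetric convex body $K\subset\mathbb R^d$ and a finitely valued martingale difference sequence $g_1,\dots,g_T$ such that $W(g_{1:T})\le\Lambda$ and $\max_t\|g_t\|_*\le\kappa$ on every path. Every learner, even a randomized one, has*

$$\mathbb ER_T=\mathbb E\Big\|\sum_tg_t\Big\|_*\ge cL^{-1/6}B(\Lambda,\kappa).$$

Thus both terms of Theorem 4.1 are necessary. The first comes from many small gradients, and the second from rare large ones.

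**Corollary 4.3.** *Under Assumption 1, every integrable martingale difference sequence satisfies*

$$\mathbb E\Big\|\sum_t\zeta_t\Big\|_*\le CL^4\,\mathbb E\,B\big(W(\zeta_{1:T}),\ \max_t\|\zeta_t\|_*\big).$$

*Suppose also that $\zeta_t=\epsilon_tv_t$, where $v_t$ is predictable and $\epsilon_t$ is a fair sign independent of the past. Then*

$$\mathbb E\Big\|\sum_t\epsilon_tv_t\Big\|_*\le CL^4d^{1/4}\,\mathbb E\,W(v_{1:T}).\tag{2}$$

*For some norms, the factor in (2) must be at least $cd^{1/4}$.*

We next apply (2) to a method that stores one first moment. With $m_0=0$, $\alpha>0$ and $0\le\beta<1$, it is

$$m_t=\beta m_{t-1}+(1-\beta)g_t,\qquad \theta_{t+1}=\theta_t-\alpha u_t,\qquad u_t\in\arg\max_{u\in K}\langle u,m_t\rangle .\tag{3}$$

**Assumption 2.** The objective satisfies $f(\theta_1)-\inf f\le\Delta$ and $\|\nabla f(x)-\nabla f(y)\|_*\le\ell\|x-y\|_K$ on $\mathbb R^d$.

**Assumption 3.** Each $g_t$ is integrable and has conditional mean $\nabla f(\theta_t)$ given the past.

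For the analysis only, let $g_t'$ be an independent second draw from the conditional law of $g_t$. Define the noise level

$$\mathcal W=\frac{\sqrt{1-\beta}}T\sum_{t=1}^T\mathbb E\,W\Big(\big(\beta^{t-s}(g_s-g_s')\big)_{s\le t}\Big).$$

**Theorem 4.4.** *Under Assumptions 1–3, method (3) satisfies*

$$\frac1T\sum_{t=1}^T\mathbb E\|\nabla f(\theta_t)\|_*\le\frac{\Delta}{\alpha T}+\frac{3\ell\alpha}{1-\beta}+\frac{2\|\nabla f(\theta_1)\|_*}{(1-\beta)T}+CL^4d^{1/4}\sqrt{1-\beta}\;\mathcal W .$$

*Moreover,*

$$\mathcal W\le\mathbb E\inf_H\Big(\frac1T\sum_t(g_t-g_t')^\top H^{-1}(g_t-g_t')\Big)^{1/2},$$

*where $H\succ0$ ranges over matrices with $u^\top Hu\le1$ on $K$.*

For bounded $\mathcal W$, the choices $1-\beta=T^{-1/2}$ and $\alpha=T^{-3/4}$ give the usual $T^{-1/4}$ rate. The infimum lies inside the expectation, so the preconditioner that measures the noise may be chosen after the run. We do not claim a matching oracle lower bound for this application.

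## 5 Conclusion

A Gaussian-weighted first moment gives a benchmark that no second-moment regret guarantee can beat. Over symmetric convex domains, the worst-case price of matching it is $d^{1/3}$ in general and $d^{1/4}$ for small gradients, up to logarithms. Plain momentum inherits the factor $d^{1/4}$ in its noise term. Attaining the optimal regret efficiently, or with linear memory, remains open.

## Appendix A: Some Important Lemmas

**Lemma A.1.** *The function $W(G)$ is monotone and subadditive. For $W=W(g_{1:T})$, $u\in K$ and independent fair signs $\epsilon_t$,*

$$\sum_t\langle u,g_t\rangle^2\le2W^2,\qquad \mathbb E\Big\|\sum_t\epsilon_tg_t\Big\|_*\le\sqrt{\pi/2}\,W .$$

*In particular, $\max_t\|g_t\|_*\le\sqrt2W$. There is also a Euclidean norm $|\cdot|\ge\|\cdot\|_*$, depending only on $K$, with $\sum_t|g_t|^2\le2dW^2$.*

*Proof.* Monotonicity and the comparison with signs follow from Jensen's inequality. Subadditivity follows from the triangle inequality. Also,

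$$W\ge\mathbb E\Big|\sum_t\xi_t\langle u,g_t\rangle\Big|=\Big(\frac2\pi\sum_t\langle u,g_t\rangle^2\Big)^{1/2}.$$

By John's theorem [18], in suitable coordinates $K$ lies in the Euclidean unit ball and $I=\sum_ic_iu_iu_i^\top$, with $u_i\in K$, $c_i\ge0$ and $\sum_ic_i=d$. Apply the preceding bound to each $u_i$. ∎

**Lemma A.2.** *Let $M$ be a countably valued random variable with entropy $H(M)$. If $X^m>0$ and $\mathbb EX^m\le1$ for every $m$, then $\mathbb E\log X^M\le H(M)$.*

*Proof.* With $P_m=\mathbb P(M=m)$, we have $\mathbb E[P_MX^M]\le\sum_mP_m\mathbb EX^m\le1$. Apply Jensen's inequality. ∎

We also use subadditivity of entropy and the standard bound $H(M)\le C\log(2+\mathbb E|M|)$ for integer-valued $M$.

Fix

$$\eta=\frac1{L+1},\qquad r=1-\eta,\qquad\delta=\frac\eta{128},\qquad\tau=\delta^2 .$$

Then $r\ge1/2$ and $\tau^r\le\delta$. For a complex matrix $A$, let $\|A\|_r^r$ be the sum of the $r$-th powers of its singular values. We use four facts [19].

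- **(S1)** $\|A+A'\|_r^r\le\|A\|_r^r+\|A'\|_r^r$ (Rotfel'd's inequality).
- **(S2)** $\|XAX'\|_r\le\|X\|_{\rm op}\|A\|_r\|X'\|_{\rm op}$.
- **(S3)** $\|A\|_r\le(\operatorname{rank}A)^{1/r-1/2}\|A\|_F$.
- **(S4)** A block triangular matrix $A$ with diagonal blocks $A_1,A_2$ has $\|A\|_r^r\ge\|A_1\|_r^r+\|A_2\|_r^r$.

To see (S4), pad the diagonal blocks to squares and make them positive semidefinite by a block diagonal unitary. Their singular values become the eigenvalues of the whole matrix. Now use Weyl's inequality $\sum_i|\lambda_i(A)|^r\le\|A\|_r^r$.

Call a finite matrix *admissible for $(U,Y)$* if its entries are $\mu_i\nu_je^{\mathrm i\langle x_i,y_j\rangle}$. Here $x_i\in U$, $y_j\in Y$, and the weights are nonnegative with $\sum_i\mu_i^2\le1$ and $\sum_j\nu_j^2\le1$. Points may repeat. Define

$$\Gamma(U,Y)=\sup\{\|A\|_r^r:\ A\text{ is admissible for }(U,Y)\},$$

with $\Gamma=0$ if either set is empty. Otherwise $\Gamma\ge1$. The potential is monotone in both sets and invariant under translations of $Y$.

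**Lemma A.3.** *For $1\le\rho\le d$, we have $\log\Gamma(K,\rho K^\circ)\le C(\rho^2d)^{1/3}$.*

*Proof.* Put $q=(\rho^2d)^{1/3}\ge\rho$. Expand the exponential to write an admissible matrix as $\sum_{k\ge0}A_k$. Then $\|A_0\|_r\le1$, and for $k\ge1$,

$$\|A_k\|_F\le\frac{\rho^k}{k!},\qquad\operatorname{rank}A_k\le\binom{d+k-1}k\le\min\Big\{d^k,\Big(\frac{e(d+k)}k\Big)^k\Big\}.$$

Since $1/r-1/2=1/2+1/L$, (S3) gives

$$\|A_k\|_r\le\Big(\frac{e^{5/2}\rho\sqrt{d+k}}{k^{3/2}}\Big)^k\le\Big(e^{5/2}\big[(q/k)^{3/2}+q/k\big]\Big)^k .$$

For $k\ge50q$ this is at most $2^{-k}$. For smaller $k$ it is at most $(50q/k)^{2k}\le e^{Cq}$. Sum the $r$-th powers using (S1). ∎

For $z\in\mathbb R^d$ and $b\in\mathbb R$, define

$$U^{\rm near}_{z,b}=\{x\in U:|\langle x,z\rangle-b|\le\tau\},\qquad U^{\rm far}_{z,b}=\{x\in U:|\langle x,z\rangle-b|\ge1/\tau\},$$

$$Y\ominus z=(Y-z)\cap(Y+z),\qquad Y\oplus z=Y+[-1,1]z .$$

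Both operations on $Y$ preserve compactness and convexity.

**Lemma A.4.** *Let $Y$ be convex and $\Gamma=\Gamma(U,Y)<\infty$. Then*

$$\Gamma(U^{\rm near}_{z,b},Y\oplus z)\le e^{\eta/64}\,\Gamma,\tag{4}$$

$$\Gamma(U^{\rm near}_{z,b},Y\ominus z)+\Gamma(U^{\rm far}_{z,b},Y)\le(2-\eta+2\delta)\,\Gamma .\tag{5}$$

*Proof.* For (4), write the frequencies as $y_j+t_jz$ with $y_j\in Y$ and $|t_j|\le1$. Put $e_i=\langle x_i,z\rangle-b$. Up to phases on its columns, the matrix equals

$$\sum_{k\ge0}\frac{\mathrm i^k}{k!}\operatorname{diag}(e_i^k)\,A\,\operatorname{diag}(t_j^k),$$

where $A$ is admissible for $(U,Y)$. By (S1) and (S2), its value is at most $\sum_k\delta^k\Gamma\le e^{2\delta}\Gamma$.

For (5), we may assume that both terms are nonzero. Take $A_1$ admissible for $(U^{\rm near}_{z,b},Y\ominus z)$ and $A_2$ admissible for $(U^{\rm far}_{z,b},Y)$. Join their lists of rows and their lists of columns, dividing all weights by $\sqrt2$. Replace each frequency $y$ of $A_1$ by the $Q$ frequencies $y+t_lz$, where $t_1,\dots,t_Q$ is a uniform grid in $[-1,1]$. Divide the weights of these columns by a further $\sqrt Q$. By convexity, the resulting matrix is admissible for $(U,Y)$.

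Combine each group of $Q$ columns with coefficients $e^{-\mathrm it_lb}/\sqrt Q$. This is multiplication by a contraction. As $Q\to\infty$, the result tends to

$$\frac12\begin{pmatrix}D_1A_1&X\\D_2E&A_2\end{pmatrix}.$$

Here $E$ is admissible for $(U,Y)$. The matrices $D_1,D_2$ are diagonal with entries $\sin(e_i)/e_i$. Thus $\|D_1-I\|_{\rm op}\le\tau$ and $\|D_2\|_{\rm op}\le\tau$. Remove $(D_1-I)A_1$ and $D_2E$ using (S1), and apply (S4):

$$\|A_1\|_r^r+\|A_2\|_r^r\le(2^r+2\delta)\Gamma .$$

Finally, $2^r\le2-\eta$. ∎

**Lemma A.5.** *If $0<\Gamma(U,Y)<\infty$, there is a finitely supported probability measure $\pi=\pi_{U,Y}$ on $U$ such that*

$$\Gamma(U',Y)\ge(1-\delta)\,\pi(U')\,\Gamma(U,Y)\qquad\text{for all }U'\subset U .$$

*Proof.* Choose an admissible $A$ with $\|A\|_r^r\ge(1-\delta)\Gamma(U,Y)$. Give $x_i$ the mass $((AA^*)^{r/2})_{ii}/\|A\|_r^r$. Let $P$ project onto the rows belonging to $U'$. Apply Jensen's inequality for $t^{r/2}$ in an eigenbasis of $PAA^*P$ on the range of $P$. This gives

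$$\|PA\|_r^r\ge\operatorname{tr}\big(P(AA^*)^{r/2}\big)=\pi(U')\|A\|_r^r .\qquad∎$$

From now on, $d$ exceeds a large absolute constant unless stated otherwise. For $d^{-3/4}\le\sigma\le1$, put

$$\lambda=\frac2{\delta^3\sigma},\qquad n=n(\sigma)=\big\lceil C_1L^3(d/\sigma^2)^{1/3}\big\rceil ,$$

with $C_1$ a large constant. Note that $24\lambda\le d$.

Fix $u\in K$ and a finite list of independent, symmetric, finitely valued random vectors $w_i$ with $\mathbb E\|\sum_iw_i\|_*\le3\lambda$. A *trial* starts from $(U,Y)=(K,24\lambda K^\circ)$ and makes moves of three kinds.

- A **shift** takes the next unused $w_i$ and replaces $Y$ by $Y-w_i$.
- A **test** takes a run of the next unused $w_i$, with sum $z$. It rounds $\langle u,z\rangle$ to a nearest $b\in\tau\mathbb Z$ and replaces $U$ by $U^{\rm near}_{z,b}$. It then replaces $Y$ by $Y\ominus z$ or $Y\oplus z$, according to a fresh fair coin.
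- A **cut** replaces $U$ by a subset containing $u$.

Each move, including the length of its run, is chosen without seeing the unused vectors or coins. A test or cut is *good* if it multiplies $\Gamma(U,Y)$ by at most $1-\eta/4$. The trial is *aborted* once $Y$ is empty or the total number of tests and cuts reaches $n$.

**Lemma A.6.** *If each test and cut is good with conditional probability at least $3/8$, then the trial is aborted with probability at most $1/4$.*

*Proof.* Let $\gamma$ be the law of the sum of the unused vectors. Initially $\gamma(Y)\ge7/8$, by Markov's inequality. Suppose that a move uses a run with sum $z$, and let $\gamma'$ be the law after it. By symmetry of $z$,

$$\begin{aligned}\gamma(Y)=\mathbb E\gamma'(Y-z)&=\tfrac12\mathbb E[\gamma'(Y-z)+\gamma'(Y+z)]\\&\le\tfrac12\mathbb E[\gamma'(Y\ominus z)+\gamma'(Y\oplus z)].\end{aligned}$$

The last step holds because the two translates have intersection $Y\ominus z$ and union contained in $Y\oplus z$. Hence $\gamma(Y)$ is a submartingale with values in $[0,1]$. The set $Y$ therefore becomes empty with probability at most $1/8$.

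By Azuma's inequality, the probability of making $n$ tests and cuts with fewer than $n/4$ good ones is at most $e^{-n/32}\le1/8$. Suppose instead that $n$ are made and at least $n/4$ are good. By (4), no test or cut multiplies $\Gamma$ by more than $e^{\eta/64}$, and shifts leave it unchanged. Lemma A.3 then gives

$$\log\Gamma(U,Y)\le CL^2(d/\sigma^2)^{1/3}-\frac{n\eta}{16}+\frac{n\eta}{64}<0$$

for large $C_1$. Since $u\in U$, this forces $Y$ to be empty. ∎

## Appendix B: Proofs in Section 4

### B.1 Proof of Theorem 4.1

**Step 1: bounded binary martingales.** Let $d^{-1/4}\le\kappa\le1$. Consider a binary martingale such that, on every path,

$$W(\zeta_{1:T})\le1,\qquad\|v_t\|_*\le\kappa .\tag{6}$$

Writing $S=\sum_t\zeta_t$, we prove

$$\mathbb E\|S\|_*\le CL^4(d\kappa)^{1/3}.\tag{7}$$

For bounded $d$ this follows from Lemma A.1, since $\mathbb E\|S\|_*\le(\mathbb E\sum_t|\zeta_t|^2)^{1/2}\le\sqrt{2d}$. So let $d$ be large.

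Take a $1/2$-net of $K$ in $\|\cdot\|_K$ with at most $5^d$ points. Let $u$ be the net point maximizing $\langle u,S\rangle$, and put $y_t=\langle u,v_t\rangle$. Then $\|S\|_*\le2\sum_ta_ty_t$.

A *code of length $q$* consists of a random seed independent of the martingale, a message $M$ with $H(M)\le q$, and a family of processes $F^m_t$. Each $F_t^m$ is a function of $m$, the seed and $N_{<t}$. The message may depend on the seed and the whole path. The output of the code is $F_t^M$.

Put $\sigma_k=2^{-k}\kappa$ and $n_k=n(\sigma_k)$. Choose $J$ with $d^{-3/4}\le\sigma_J<2d^{-3/4}$. For $1\le k\le J$, take the outputs $x_t$ and $h_t$ of Lemmas B.1 and B.2 below, at scale $\sigma_k$. Let $F_t^k$ be the projection of $\langle x_t,v_t\rangle$ onto $[h_t-\sigma_k,h_t+\sigma_k]$, and let

$$\mathcal B_k=\{t:|h_t-y_t|>\sigma_k\}.$$

Outside $\mathcal B_k$, this interval contains $y_t$. Since $|a_t|\le1$, we obtain a code of length $CLn_k$ with

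$$\begin{gathered}|F_t^k-y_t|\le2\sigma_k\quad(t\notin\mathcal B_k),\\ \sum_{t\notin\mathcal B_k}a_t^2(F_t^k-y_t)^2\le9n_k\sigma_k^2,\qquad\mathbb E\sum_{t\in\mathcal B_k}|a_t|\le CLn_k .\end{gathered}\tag{8}$$

For $k=0$, take $F^0=0$ and $\mathcal B_0=\emptyset$. Then (8) holds because $\sum_ta_t^2y_t^2\le2$ and $n_0\sigma_0^2\ge1$. For $k=J+1$, take $F^{J+1}=y$ and $\mathcal B_{J+1}=\emptyset$. This code sends $u$ and has length $d\log5$.

Let $\Delta_t^k$ be $F_t^k-F_t^{k-1}$ clipped to $[-6\sigma_k,6\sigma_k]$. The clipping is inactive outside $\mathcal B_k\cup\mathcal B_{k-1}$. For fixed values of the two messages, $\Delta_t^k$ is predictable, so

$$\prod_t\Big(1+\frac{a_t\Delta_t^k}{12\sigma_k}\Big)$$

has mean one. Apply Lemma A.2 and the inequality $\log(1+x)\ge x-x^2$ for $|x|\le1/2$. With $q_k$ the length of code $k$, this gives

$$\mathbb E\sum_ta_t\Delta_t^k\le12\sigma_k(q_k+q_{k-1})+\frac1{12\sigma_k}\mathbb E\sum_ta_t^2(\Delta_t^k)^2 .$$

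By (8), the right side is at most $CLn_k\sigma_k$ for $k\le J$. For $k=J+1$ it is at most $C\sigma_J(d+Ln_J)$.

If $t$ belongs to no $\mathcal B_k$, then $\sum_k\Delta_t^k=y_t$. Otherwise let $k$ be the first index with $t\in\mathcal B_k$. The earlier terms sum to $F_t^{k-1}$, so

$$\Big|y_t-\sum_j\Delta_t^j\Big|\le4\sigma_k+\sum_{j\ge k}6\sigma_j\le16\sigma_k .$$

Using (8) once more,

$$\mathbb E\sum_ta_ty_t\le CL\sum_{k=1}^Jn_k\sigma_k+Cd\sigma_J\le CL^4\sum_{k=1}^J(d\sigma_k)^{1/3}+Cd^{1/4}.$$

The sum is geometric and $d^{1/4}\le(d\kappa)^{1/3}$. This proves (7).

**Step 2: removing the bound on the width.** Consider a martingale allowed in (1). Assign round $t$ to phase $0$ if $W(\zeta_{<t})\le\Lambda$. Assign it to phase $j\ge1$ if $2^{j-1}\Lambda<W(\zeta_{<t})\le2^j\Lambda$. The phases are predictable intervals.

The increments in phase $j$ have width at most $2^j\Lambda+2\bar\kappa\le2^{j+2}\Lambda$. Condition on the history at the start of the phase and divide its increments by $2^{j+2}\Lambda$. Then (7) applies with $\kappa=\bar\kappa/\Lambda$. Phase $j\ge1$ occurs only if $W(\zeta_{1:T})>2^{j-1}\Lambda$. Summing over phases gives, for large $C_0$,

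$$\mathbb E\|S\|_*\le D\big(\Lambda+\mathbb EW(\zeta_{1:T})\big).$$

Consequently,

$$\|s\|_*-D\,W(G)\le\Phi(s,G)\le\|s\|_*+D\Lambda .\tag{9}$$

**Step 3: one round.** The function $\Phi$ is convex in $s$ and $1$-Lipschitz for $\|\cdot\|_*$. It therefore has a subgradient $x$, and every subgradient lies in $K$.

Fix $G\succ0$ and $\|g\|_*\le\bar\kappa$. Start a binary martingale with the increment $g$, with probability $p$, or $-hg$ otherwise, where $h=p/(1-p)$. Continuing nearly optimally in each case shows that

$$p\,\Phi(s+g,G+gg^\top)+(1-p)\,\Phi(s-hg,G+h^2gg^\top)\le\Phi(s,G).$$

Choose $a>0$ with $a^2gg^\top\preceq G$. For every $G'\succeq G$, splitting off a Gaussian component with covariance $a^2gg^\top$ gives

$$W(G'+h^2gg^\top)-W(G')\le(\sqrt{a^2+h^2}-a)\|g\|_*=O(h^2),$$

uniformly in $G'$. Hence

$$\Phi(s-hg,G+h^2gg^\top)\ge\Phi(s,G)-h\langle x,g\rangle-O(h^2).$$

Substitute this, divide by $p$, and let $p\to0$:

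$$\Phi(s+g,G+gg^\top)-\langle x,g\rangle\le\Phi(s,G).\tag{10}$$

**Step 4: restarts.** Consider an epoch with parameters $(\Lambda,\bar\kappa)$, leaving out the round that triggers the next restart. Its gradients have norm at most $\bar\kappa$ and width at most $\Lambda$. By (9) and (10), its regret is at most

$$3D\Lambda=3C_0L^4(d\Lambda^2\bar\kappa)^{1/3}.$$

A round that triggers new parameters $(\Lambda',\bar\kappa')$ costs at most $2\bar\kappa'\le2(\Lambda'^2\bar\kappa')^{1/3}$. The product $\Lambda^2\bar\kappa$ at least doubles at each restart. The total regret is thus at most $CL^4(d\Lambda^2\bar\kappa)^{1/3}$, evaluated at the final parameters.

With $W=W(g_{1:T})$, these satisfy $\Lambda\le4W$ and $\bar\kappa\le2\max_t\|g_t\|_*+8d^{-1/4}W$. The first claim follows. The second uses $\max_t\|g_t\|_*\le\sqrt2W$. ∎

### B.2 Some Lemmas for Theorem 4.1

Both lemmas concern a binary martingale satisfying (6), a point $u\in K$ depending on its path, and a scale $d^{-3/4}\le\sigma\le1$. We use $\lambda$ and $n$ from Appendix A and write $y_t=\langle u,v_t\rangle$.

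In each proof, the seed contains independent randomness for infinitely many trials. For a fixed path, each trial avoids being aborted with probability at least $3/4$. The message names the first such trial. Conditioning on not being aborted increases the mean of a nonnegative quantity by at most a factor two. A decoder whose message cannot be executed outputs zero from then on.

**Lemma B.1.** *There is a code of length $CLn$ whose output $x_t\in K$ satisfies, almost surely,*

$$\sum_t\min\{4\sigma^2,\langle x_t-u,\zeta_t\rangle^2\}\le9n\sigma^2 .$$

*Proof.* Fix a path. Divide the rounds into consecutive *cells*. A cell closes as soon as its sum of $\|\zeta_t\|_*^2$ exceeds $\sigma^2$, or at time $T$. By Lemma A.1 there are at most $2d/\sigma^2+1$ cells. On one cell, any prediction in $K$ contributes at most $8\sigma^2$ to the sum in the lemma.

Let $w_t=\lambda\gamma_t\zeta_t$, where the $\gamma_t$ are independent normalized sums of $Q=\lceil\delta^{-2}\rceil$ fair signs. By Lemma A.1, every fixed subsum has expected norm at most $2\lambda$.

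For a set $I$ of rounds, write $|x|_I^2=\sum_{t\in I}\langle x,\zeta_t\rangle^2$. At state $(U,Y)$, take $\pi=\pi_{U,Y}$ from Lemma A.5. The next *block* $I$ is the shortest run of cells for which

$$\pi\{x:|x-u|_I\le\sigma\}\le\delta .$$

After this block, make a test with $z=\sum_{t\in I}w_t$. If no such run exists, the remaining rounds form a final block without a test.

We check the hypothesis of Lemma A.6. Suppose that $|x-u|_I>\sigma$. Then $\langle x-u,z\rangle$ has standard deviation at least $2/\delta^3$. If $x\in U\setminus U^{\rm far}_{z,b}$, its absolute value is at most $2/\tau=2/\delta^2$. By the Berry–Esseen theorem, this has probability at most $\delta+2/\sqrt Q\le3\delta$. Therefore

$$\mathbb E\,\pi(U\setminus U^{\rm far}_{z,b})\le4\delta .$$

With probability at least $3/4$, we have $\pi(U^{\rm far}_{z,b})\ge1-16\delta$. In that case, Lemma A.5 and (5) give

$$\Gamma(U^{\rm near}_{z,b},Y\ominus z)\le(1-\eta+19\delta)\,\Gamma(U,Y)\le(1-\eta/4)\,\Gamma(U,Y).$$

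The coin selects erosion with probability $1/2$, so the test is good with probability at least $3/8$.

A trial that is not aborted has at most $n$ blocks. Remove the last cell from a block. By the stopping rule, a draw from its measure $\pi$ has squared error at most $\sigma^2$ on the remaining rounds with probability greater than $\delta$. Use the seed to make independent draws, and predict with the first such draw throughout the block. Each block then contributes at most $9\sigma^2$.

For each block, the message gives the index of its last cell, the index of this draw, and $b/\tau$ if there is a test. With the trial index and padding by zeros, these are $3n+1$ integers. Each has expected absolute value at most $d^C$, so the entropy is at most $CLn$. From the message, the seed and $\zeta_{<t}$, the decoder can reconstruct all completed blocks, the current $(U,Y)$, and $x_t$. ∎

The next lemma also controls directions in which a jump was possible but did not occur. Such directions may contribute almost nothing to the width.

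**Lemma B.2.** *There is a code of length $CLn$ whose real output $h_t$ satisfies*

$$\mathbb E\sum_t|a_t|\,\mathbf 1\{|h_t-y_t|>\sigma\}\le CLn .$$

*Proof.* Call a prediction *wrong* if $|h_t-y_t|>\sigma$. If $\|v_t\|_*\le\sigma$, predict $0$, which is never wrong. Call the other rounds *active*.

Fix a path. For active rounds with $N_t=1$, let $w_t=\lambda\epsilon_tv_t$ with independent fair signs. In these rounds $a_t\ge1/2$, so Lemma A.1 gives $\mathbb E\|\sum_tw_t\|_*\le3\lambda$. Using the seed, also *mark* each active round independently with probability $|a_t|$.

In an active round put $z=\lambda v_t$. Call the round *easy* if some $b\in\tau\mathbb Z$ satisfies

$$\Gamma(U^{\rm near}_{z,b},Y\ominus z)>(1-\eta/2)\,\Gamma(U,Y).$$

In that case take the least such $b$ and predict $h_t=b/\lambda$. Otherwise call the round *hard* and predict $0$. After $N_t$ is revealed, update as follows.

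1. If the round is easy, marked and wrong, cut $U$ to $U^{\rm far}_{z,b}$. This set contains $u$, because $\lambda\sigma\ge1/\tau$. By (5), the potential is multiplied by at most $1-\eta/2+2\delta$, so the cut is good.
2. If the round is easy and $N_t=1$, make a shift with $w_t$.
3. If the round is hard and $N_t=1$, make a test with $w_t$. By the definition of a hard round, the test is good whenever the coin selects erosion.

Lemma A.6 applies. The message lists the trial index, the positions of the cuts among the marked rounds, and $b/\tau$ for each test. These data let the decoder reproduce the state using only the seed and the past.

By Lemma A.1, at most $8d/\sigma^2$ active rounds have $N_t=1$. Also, $\mathbb E[|a_t|\mid N_{<t}]\le2p_t$. The expected number of marked rounds is therefore at most $Cd/\sigma^2$. Finally, $|b|\le\lambda+\tau$ in every test. Thus the message has entropy at most $CLn$.

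For a fixed path and one trial, the expected sum of $|a_t|$ over wrong easy rounds equals the expected number of cuts. It is at most $n$. For the selected trial it is at most $2n$.

It remains to count hard rounds. For a fixed message $m$, their indicator $\chi_t^m$ is predictable; set it to zero if the decoder has stopped. Since $\mathbb E[e^{-N_t}\mid N_{<t}]\le e^{-p_t/2}$,

$$\mathbb E\exp\Big(\sum_t\chi_t^m(p_t/2-N_t)\Big)\le1 .$$

The selected trial has $\sum_t\chi_t^MN_t\le n$. Lemma A.2 therefore gives

$$\mathbb E\sum_t\chi_t^Mp_t\le2n+2H(M).$$

Since $|a_t|\le N_t+p_t$, the hard rounds contribute at most $CLn$. ∎

### B.3 Proof of Theorem 4.2

Every learner has expected loss zero against martingale differences. It suffices to make $\mathbb E\|\sum_tg_t\|_*$ large.

**The body.** Let $1\le n\le\sqrt d$ and $m=\lfloor d/(2n)\rfloor$. For each sign string $\omega$ of length less than $n$, draw an independent uniform vector $b_\omega\in\{\pm m^{-1/2}\}^m$. For distinct strings,

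$$\mathbb E\exp\big(m\langle b_\omega,b_{\omega'}\rangle^2/4\big)\le\sqrt2 .$$

Since $4^n2^{n/2}e^{-7n/4}<1$, Markov's inequality and a union bound give a choice with the following property. Whenever $\epsilon,\epsilon'\in\{\pm\}^n$ first differ at position $s$,

$$\sum_{t>s}\langle b_{\epsilon_{<t}},b_{\epsilon'_{<t}}\rangle^2\le\frac{7n}m\le\frac{28n^2}d .\tag{11}$$

For $\omega$ of length $t-1$, define the unit vectors

$$a_\omega^\pm=e_t\otimes e_\pm\otimes b_\omega\in\mathbb R^n\otimes\mathbb R^2\otimes\mathbb R^m\subset\mathbb R^d .$$

Put $u_\epsilon=\sum_ta_{\epsilon_{<t}}^{\epsilon_t}$. Let $K$ be the convex hull of the points $\pm u_\epsilon$ and the Euclidean ball of radius $1/n$. Then $\|a_\omega^\pm\|_*\le1$.

Both constructions below have $n$ stages. Stage $t$ determines $\epsilon_t$ and uses $a_t^\pm=a_{\epsilon_{<t}}^\pm$. In both, the small ball adds at most a constant to the width.

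**Many small gradients.** Take $n=\lfloor\sqrt d\rfloor$ and an odd integer $Q$. Stage $t$ consists of $Q$ gradients $\pm(a_t^+-a_t^-)/\sqrt Q$ with independent fair signs. Let $\epsilon_t$ be the majority sign. By Khintchine's inequality, the sum $S$ of all gradients satisfies $\mathbb E\langle u_\epsilon,S\rangle\ge n/2$.

On a fixed path, the Gaussian sum has the law of $Z=\sum_t\xi_t(a_t^+-a_t^-)$. By (11), for every $\epsilon'$,

$$|\langle u_{\epsilon'},Z\rangle|\le\max_j\Big|\sum_{t\le j}\epsilon_t\xi_t\Big|+(1+\sqrt{28})\|\xi\|_2 .$$

Doob's inequality shows that the width is at most $C\sqrt n$. Scale the gradients by $\Lambda/(C\sqrt n)$ and take $Q$ large enough that their norms are at most $\kappa$. This gives $\mathbb E\|S\|_*\ge cd^{1/4}\Lambda$, which settles the case $\kappa\le d^{-1/4}\Lambda$.

**Rare large gradients.** Suppose that $d^{-1/4}\le\kappa/\Lambda\le L^{-1/2}$. Take $n=\lfloor(d\Lambda^2/\kappa^2)^{1/3}\rfloor\le\sqrt d$ and a small $p>0$. Each round of stage $t$ has three possible outcomes.

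- With probability $p$, the gradient is $-a_t^-$ and the stage ends with $\epsilon_t=+$.
- With probability $p$, the gradient is $-a_t^+$ and the stage ends with $\epsilon_t=-$.
- Otherwise the gradient is $\frac p{1-2p}(a_t^++a_t^-)$ and the stage continues.

These gradients have conditional mean zero. After stage $n$, use zero gradients. Stop after $T=\lceil p^{-3/2}\rceil$ rounds and set any undetermined signs to $+$.

The gradient that ends a stage is orthogonal to $u_\epsilon$. Every other round of a stage adds $p/(1-2p)$ to $\langle u_\epsilon,S\rangle$. Without the time limit, a stage has $(1-2p)/(2p)$ such rounds on average. The geometric tails make the time limit negligible as $p\to0$. Hence $\mathbb E\langle u_\epsilon,S\rangle\ge n/3$ for small $p$.

For fixed $K$, the continuing rounds have width $O(p\sqrt T)$, which tends to zero. The ending rounds have width at most $\mathbb E\|Z\|_*$, where $Z=\sum_t\xi_ta_t^{-\epsilon_t}$. We have $\langle u_\epsilon,Z\rangle=0$. If $\epsilon'$ first differs from $\epsilon$ at $s$, the terms with $t<s$ vanish, and (11) gives

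$$|\langle u_{\epsilon'},Z\rangle|\le|\xi_s|+\sqrt{28n^2/d}\,\|\xi\|_2 .$$

The total width is therefore at most $C(\sqrt L+\sqrt{n^3/d})\le C'\Lambda/\kappa$, with an absolute $C'\ge1$. Scaling by $\kappa/C'$ meets both constraints and gives

$$\mathbb E\|S\|_*\ge cn\kappa\ge c'(d\Lambda^2\kappa)^{1/3}.$$

This is the dominant term of $B(\Lambda,\kappa)$ in this range. If $\kappa>L^{-1/2}\Lambda$, use the construction with $L^{-1/2}\Lambda$ in place of $\kappa$. This loses at most a factor $L^{1/6}$. ∎

### B.4 Proof of Corollary 4.3

For a finitely valued martingale, run Algorithm 1 on its increments. Its expected loss is zero, so Theorem 4.1 gives the first inequality. A general integrable martingale is an $L^1$ limit of its conditional expectations along finite subfiltrations. Both sides pass to this limit, because the integrands are continuous and have linear growth.

For (2), fix an odd $Q$. Given $\epsilon_t$, draw $Q$ signs uniformly subject to having majority $\epsilon_t$, independently of everything else. Given the past, they are independent fair signs. Reveal them one at a time, with increments $\pm v_t/\sqrt Q$.

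This refinement preserves the width and divides the largest increment by $\sqrt Q$. Given the original process, the refined sum has mean $c_Q\sum_t\epsilon_tv_t$, where $c_Q\ge1/2$ by Khintchine's inequality. Apply Jensen's inequality and the first part, then let $Q\to\infty$.

Sharpness follows from the first construction in Section B.3 with $Q=1$. ∎

### B.5 Proof of Theorem 4.4

Put $e_t=m_t-\nabla f(\theta_t)$. The choice of $u_t$ gives $\langle\nabla f(\theta_t),u_t\rangle\ge\|\nabla f(\theta_t)\|_*-2\|e_t\|_*$. By smoothness and summation,

$$\frac1T\sum_t\|\nabla f(\theta_t)\|_*\le\frac\Delta{\alpha T}+\frac{\ell\alpha}2+\frac2T\sum_t\|e_t\|_* .$$

Consecutive true gradients differ by at most $\ell\alpha$. Unrolling the momentum recursion therefore gives

$$\|e_t\|_*\le\beta^t\|\nabla f(\theta_1)\|_*+\frac{\ell\alpha}{1-\beta}+(1-\beta)\Big\|\sum_{s\le t}\beta^{t-s}\big(g_s-\nabla f(\theta_s)\big)\Big\|_* .$$

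Given the run, $g_s'$ has mean $\nabla f(\theta_s)$. By Jensen's inequality, replacing $\nabla f(\theta_s)$ with $g_s'$ cannot decrease the expected norm of the last sum.

Generate each pair $(g_s,g_s')$ by first drawing two samples and then tossing a fair coin to decide which one the method uses. Then $g_s-g_s'$ is a predictable vector times a fair sign, so (2) applies. Averaging over $t$ proves the first claim.

For the second, suppose that $u^\top Hu\le1$ on $K$. Cauchy–Schwarz gives $W(G)\le(\operatorname{tr}H^{-1}G)^{1/2}$. Apply this on each path to the terms defining $\mathcal W$. Then use concavity of the square root and $(1-\beta)\sum_{j\ge0}\beta^{2j}\le1$. Take the infimum over $H$, and finally the expectation. ∎
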